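# Almost Every Constrained Linear Contextual Bandit Has Near-Logarithmic Regret and Zero Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with general long-term constraints, where rewards and costs are unknown linear functions of known features. Existing fast rates require finitely many contexts or regularity of the context distribution, and some still incur $\tilde O(\sqrt T)$ violation. We show that no condition on the context distribution is needed. For every context distribution, every feature map, every cost matrix, and Lebesgue-almost every reward parameter and feasible threshold, one algorithm has regret $O(\log T\log\log T)$ and satisfies all constraints with high probability. The factor $\log\log T$ can be replaced by one that diverges arbitrarily slowly. The algorithm does not know the context distribution, and it keeps $\tilde O(\sqrt T)$ regret and violation on every feasible instance. The proof rests on a structural fact: generically, the offline value is locally constant in every direction that optimal play fails to observe.

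## 1 Introduction

In a constrained contextual bandit, a learner sees a random context, picks an action, and receives a reward and a vector of costs. It tries to collect as much reward as the best feasible policy while keeping each cumulative cost non-positive. Budgets, exposure quotas and limits on average risk all take this form (Badanidiyuru et al., 2018; Slivkins et al., 2024). In the worst case, regret and violation are of order $\sqrt T$.

This paper asks whether that worst case is typical. With finitely many contexts, the benchmark is a finite linear program (LP), and almost all LPs are non-degenerate. Anonymous (2026) uses this to obtain logarithmic regret, at the price of $\tilde O(\sqrt T)$ violation. With infinitely many contexts there may be no isolated optimal basis, and the usual substitutes for a gap can fail on open sets of parameters. We prove that near-logarithmic regret is typical nonetheless, and that it requires no violation.

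## 2 Related Work and Contributions

**Hard constraints.** Agrawal & Devanur (2016) obtain $\tilde O(\sqrt T)$ regret for linear contextual bandits with knapsacks (CBwK). Logarithmic rates are known for non-degenerate problems with finitely many arms or contexts (Wu et al., 2015; Li et al., 2021; Kumar & Kleinberg, 2022). Xu (2026) proves an $O(\log^3T)$ bound for LP re-solving with known consumptions. For infinite context spaces, Ma et al. (2023) improve the rate under covariate diversity and a margin condition on the Lagrangian. In online linear programming, where outcomes are seen before acting, logarithmic rates hold under regularity conditions on the arrival law (Li & Ye, 2022; Lyu, 2026).

**Soft constraints.** For general function classes, Slivkins et al. (2024) obtain $\tilde O(\sqrt T)$ regret and violation under Slater's condition. Guo et al. (2025) remove that condition. Our starting point is the optimistic LP algorithm OPALP of Anonymous (2026). Its regret is $O(\log T/\Delta^\star)$, where the gap $\Delta^\star$ is a minimum over the bases of a finite LP.

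**Problem-dependent guarantees.** Without constraints, fast rates for continuous contexts usually assume a margin together with informative optimal actions (Goldenshluger & Zeevi, 2013; Bastani et al., 2021). Hao et al. (2020) study the free information that optimal actions provide. Kannan et al. (2018) perturb the contexts, whereas ours are left untouched. Atsidakou et al. (2023) average gap-dependent bounds over a prior for fixed action sets. In optimization, generic second-order regularity is a classical theme (Spingarn & Rockafellar, 1979; Bolte et al., 2011). It controls small errors, but a bandit learner's errors remain large in the directions it does not sample.

**Contributions.** These results leave the following question.

*Are fast rates for both regret and violation generic, whatever the context distribution?*

For linear models the answer is yes. We define a notion of regularity that contains finite non-degenerate LPs, and prove that it holds almost everywhere (Theorem 4.1). We give an algorithm with near-logarithmic regret and zero violation on every regular instance (Theorem 5.1), also under hard budgets (Corollary 6.1). Finally, we show that "almost every" cannot be replaced by "every", and that the constants cannot be uniform over context distributions (Proposition 7.1).

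| Reference | Model | Scope of the bound | Regret | Violation |
|---|---|---|---|---|
| Guo et al. (2025) | general classes | feasible instances | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Anonymous (2026) | general classes, finitely many contexts | non-degenerate LP | $O(\log T/\Delta^\star)$ | $\tilde O(\sqrt T)$ |
| This paper | linear classes, any context law | almost every feasible instance | $O(\log T\log\log T)$ | $0$ |

*Table 1: Guarantees under general constraints.*

## 3 Setting

**Formulation.** There are $K$ actions and $m$ constraints. Contexts are drawn i.i.d. from an unknown law $\mathcal P$ on an arbitrary measurable space. In round $t\le T$, the learner sees $c_t$, plays $a_t$, and observes $r_t\in[-1,1]$ and $\psi_t\in[-1,1]^m$. These observations are drawn afresh from a law depending only on $(c_t,a_t)$.

**Assumption 3.1.** *The mean reward and cost are*
$$r=r_\theta:=r_0+\langle\theta,\phi\rangle,\qquad \psi=\psi_0+W\phi-b.$$
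*The measurable functions $r_0,\psi_0,\phi$ of $(c,a)$ are known, have entries in $[-1,1]$, and take values in $\mathbb R,\mathbb R^m,\mathbb R^d$. The threshold $b$ is known. The vector $\theta$ and the rows of $W$ are unknown, with norms at most a known $S$.*

Known costs of any form are covered by $\psi_0$. With indicator features, every problem with finitely many contexts is covered as well.

**Offline oracle problem.** A policy $\pi$ maps contexts to distributions over actions. For a function $f$ of $(c,a)$, write $f(\pi)=\mathbb E_{c\sim\mathcal P}\sum_a\pi(c,a)f(c,a)$. Fix $(\mathcal P,\phi,r_0,\psi_0,W)$ and define
$$v(\theta,b)=\max\{r_\theta(\pi):\ \psi_0(\pi)+W\phi(\pi)\le b\}.$$
Policies form a convex, weakly compact subset of $L^2(\mathcal P;\mathbb R^K)$, so the maximum is attained when the problem is feasible. The set $\mathcal B$ of feasible thresholds is convex. The function $v$ is convex and Lipschitz in $\theta$, and concave and non-decreasing in $b$. We write $v^\star$ for its value at the true parameters.

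**Assumption 3.2.** *The problem is feasible: $b\in\mathcal B$.*

**Learning problem.** We use the metrics of Anonymous (2026):
$$\mathcal R_T=Tv^\star-\mathbb E\sum_{t\le T}r_t,\qquad \mathcal V_T=\max_{i\le m}\mathbb E\sum_{t\le T}\psi_{t,i}.$$
Below, $P_L$ is the orthogonal projection onto a subspace $L$, and $\|x\|_G^2=x^\top Gx$.

## 4 Regularity Characterization

A learner with near-logarithmic regret estimates parameters to accuracy $t^{-1/2}$ only in the directions that near-optimal play reveals. Regularity says that the remaining directions are locally irrelevant.

**Definition 4.1 (Regular instance).** *An instance is regular if $b\in\operatorname{int}\mathcal B$ and there are a subspace $L\subseteq\mathbb R^d$, vectors $z^\star\in L$ and $\lambda^\star\ge0$, and constants $\rho,\kappa,M>0$ with the following properties.*

*(R1) For all $h\in\mathbb R^d$, $u\in L^\perp$ and $k\in\mathbb R^m$ of norm at most $\rho$,*
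$$|v(\theta+h+u,b+k)-v^\star-\langle z^\star,h\rangle-\lambda^\star\cdot k|\le M(\|h\|^2+\|k\|^2).$$

*(R2) For every policy with $\|\phi(\pi)-z^\star\|\le\kappa$, there is a subspace $U\supseteq L$ such that $(\phi\phi^\top\mathbf 1\{\phi\in U\})(\pi)\succeq\kappa P_U$.*

The right side of (R1) does not involve $u$. Condition (R2) says that every policy whose mean feature is close to the optimal one explores $L$ for free.

A finite LP with a unique non-degenerate optimum is regular. Use indicator features, and let $L$ be spanned by the pairs that the optimal policy plays. The optimal basis is locally constant, so $v$ is locally a quadratic polynomial that ignores the rewards of the other pairs. Condition (R2) holds with $U=L$. In particular, the instances on which OPALP has a logarithmic bound are regular, and hence strictly feasible.

**Theorem 4.1 (Regularity is generic).** *For every $(\mathcal P,\phi,r_0,\psi_0,W)$, Lebesgue-almost every $(\theta,b)\in\mathbb R^d\times\mathcal B$ is regular.*

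The proof is in Appendix A and has three parts.

1. Although there are uncountably many policies, their features span only countably many different subspaces. This is where the finiteness of the action set is used.
2. If the optimal features lie in such a subspace $L$, then $\nabla_\theta v\in L$, so $\theta$ minimizes the convex function $v(\cdot,b)$ on $\theta+L^\perp$. The boundary of a convex set is null. Thus, outside a null set, $v$ is locally constant along $L^\perp$.
3. Monotone operators are differentiable almost everywhere. This gives a quadratic expansion, and convexity makes it uniform along $L^\perp$.

**Example 1.** Action 0 has feature $0$ and cost $-b$. Action 1 has feature $c\in\mathbb R^2$ and cost $1-b$. Let $r_0=0$. With probability $1/2$, $c=(1,0)$. Otherwise $c=(1,0)-s(1,y)$, where $y$ is uniform on $[-1,1]$ and, independently, $\mathbb P(s\le x)=1/\log(e/x)$ on $(0,1]$.

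Suppose $\theta_1>|\theta_2|$ and $0<b<1/2$. The optimal policy uses action 1 only at $(1,0)$, so it reveals nothing about $\theta_2$. The non-zero Lagrangian gaps are $s(\theta_1+y\theta_2)$, and they satisfy no polynomial margin condition. Thus gap, margin and spanning conditions all fail on an open set of parameters. Yet $v=b\theta_1$ there, and the instance is regular with $L$ the first axis.

## 5 Algorithm and Theoretical Results

The algorithm, CARRY, explores uniformly for $N$ rounds, where $3\le N\le\sqrt T$. It then plans with plain estimates, and carries each epoch's cost prediction error into the next epoch. Correcting past deviations in this way comes from revenue management (Jasin & Kumar, 2012).

Let $q$ be the largest integer with $(5\cdot2^q-2)N\le T$. The epoch lengths $n_0,\dots,n_J$ are
$$N,\ 2N,\ \dots,\ 2^qN,\ n_{\rm mid},\ 2^qN,\ \dots,\ 2N,\ N,$$
where $n_{\rm mid}\in[2^qN,6\cdot2^qN)$ makes the total equal to $T$. Consecutive lengths differ by a factor of at most 6, and $J=O(\log T)$. Set $\beta=(N\log T)^{1/4}$.

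**CARRY: certainty-equivalent planning with error carry-over**

Play uniformly during epoch 0, and set $e_0=0$. For $j=1,\dots,J$:

1. **Estimation.** Use the rounds of epochs $0$ and $j-1$, each counted once. With $\phi_t=\phi(c_t,a_t)$, form $G_j=I+\sum_t\phi_t\phi_t^\top$ and the ridge estimates $\hat\theta,\hat W$. Let $\hat r,\hat\psi$ be the resulting functions. Write $\hat{\mathbb E}$ for the average over the contexts of epoch $j-1$, and $f[\pi]$ for the corresponding empirical version of $f(\pi)$.
2. **Target.** Set $g_j=-e_{j-1}/n_j-\frac{2N}{T-N}\mathbf 1$.
3. **Policy optimization.** With $s_\lambda=\hat r-\lambda\cdot\hat\psi$, let $\lambda_j$ minimize
$$F(\lambda)=\lambda\cdot g_j+\tfrac1T\,\hat{\mathbb E}\log\sum_a e^{Ts_\lambda(c,a)}$$
over $[0,T]^m$. Set $\pi_j(c,a)\propto e^{Ts_{\lambda_j}(c,a)}$, and let $p_j=\hat\psi[\pi_j]$ be the predicted cost.
4. **Safeguard.** If the quantity $\Xi_j$ defined below exceeds $\sqrt{N/n_j}$, run the fallback of Appendix B.5 for all remaining rounds.
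5. **Sampling and carry-over.** Play $\pi_j$ for $n_j$ rounds. Set $e_j=\sum_{t\in\text{epoch }j}\psi_t-n_jp_j$.

To define the safeguard, let $\Lambda_j=1+\|\lambda_j\|_1$, and let $y$ range over the $2d$ columns of $\pm\sqrt d\,\Lambda_j\beta\,G_j^{-1/2}$. Put
$$\bar v_j=\max_y\hat{\mathbb E}\max_a\big(s_{\lambda_j}+\langle y,\phi\rangle\big)(c,a),$$
$$\Xi_j=\max\Big\{\bar v_j-\hat r[\pi_j],\ \max_ip_{j,i}\Big\}+\beta\|\phi[\pi_j]\|_{G_j^{-1}}+\frac{2\Lambda_j\beta}{\sqrt{n_j}}.$$
This is a confidence bound on the per-round regret and cost of $\pi_j$. Overall, CARRY solves $O(\log T)$ convex programs in $m$ variables and never enumerates the context space.

Let $\chi=(r_0,\psi_0,\phi)$, and let $\mathcal S$ be the class of softmax policies whose scores are linear in $\chi$. The next lemma describes one planning step, with the index $j$ dropped.

**Lemma 5.1 (Stability).** *For each regular instance there are $\eta_0,C>0$ such that the following holds. Let*
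$$\alpha=\|P_L(\hat\theta-\theta)\|+\|(\hat W-W)P_L\|+\sup_{\pi'\in\mathcal S}\|\chi[\pi']-\chi(\pi')\|+T^{-1/2},$$
*and let $\varepsilon=\alpha+\|g\|$. If $\varepsilon\le\eta_0$ and $\|\hat\theta-\theta\|+\|\hat W-W\|\le\eta_0$, then $p\le g$ and*

*(i) $\|\phi(\pi)-z^\star\|+\|\lambda-\lambda^\star\|\le C\varepsilon$;*

*(ii) $\|\psi(\pi)-p\|\le C(\alpha+\varepsilon^2)$;*

*(iii) $v^\star-r(\pi)\le-\lambda^\star\cdot(\psi(\pi)-p+g)+C\varepsilon^2$.*

Errors outside $L$ therefore need only be smaller than a constant. The first-order term in (iii) telescopes across epochs because of the carry-over.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, CARRY has both of the following guarantees.*

*(a) For each regular instance there is $C$, independent of $N$ and $T$, such that $N\ge C\log T$ implies*
$$\mathcal R_T\le CN,\qquad\mathcal V_T\le0,\qquad\mathbb P\Big(\sum_{t\le T}\psi_t\le0\Big)\ge1-T^{-2}.$$

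*(b) There is $C'$, depending only on $(d,m,K,S)$, such that $N\ge C'\log T$ implies, on every feasible instance,*
$$\max\{\mathcal R_T,\mathcal V_T\}\le C'\big(\sqrt{NT}+\sqrt T\log T\big).$$

The proofs are in Appendix B. Combining the two theorems gives the main result.

**Corollary 5.1.** *Run CARRY with $N=\lceil\log T\log\log T\rceil$. For every $(\mathcal P,\phi,r_0,\psi_0,W)$ and almost every $(\theta,b)$ satisfying Assumptions 3.1 and 3.2, we have $\mathcal R_T=O(\log T\log\log T)$, and $\mathcal V_T\le0$ for all large $T$. On every feasible instance, with or without Slater's condition, both are at most $\tilde O(\sqrt T)$.*

Any more slowly diverging factor can replace $\log\log T$. The factor $\log T$ is necessary even in the almost-everywhere sense. Indeed, the two-armed argument of Lai & Robbins (1985) needs small regret only at the given instance and at one alternative, which can be chosen from an open set.

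## 6 CARRY and Contextual Bandits with Knapsacks

In CBwK, $\psi_t=w_t-b$ for a consumption vector $w_t\in[0,1]^m$. Play stops when some coordinate of the total consumption exceeds the budget $bT$. Anonymous (2026) obtains $\tilde O(\sqrt T)$ regret in this setting.

**Corollary 6.1.** *For every $(\mathcal P,\phi,r_0,\psi_0,W)$ and almost every feasible $(\theta,b)$, CARRY with the same $N$ has CBwK regret $O(\log T\log\log T)$ against $Tv^\star$.*

*Proof.* Total consumption is non-decreasing. On the event $\sum_{t\le T}\psi_t\le0$ for the unstopped run, the budget is therefore never exceeded. By Theorem 5.1(a), stopping changes the expected reward by at most $1/T$. ∎

## 7 Lower Bounds

Both qualifications in Corollary 5.1 are necessary. The proof is in Appendix C.

**Proposition 7.1.** *(a) There is a fixed, strictly feasible model with $d=1$ and $K=2$ with the following property. For every algorithm and every $\omega(T)\to\infty$, a dense $G_\delta$ set of $\theta\in(-\frac14,\frac14)$ has $\mathcal R_T>\sqrt T/\omega(T)$ for infinitely many $T$.*

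*(b) There are a fixed feature map, one known constraint, and a fixed set $\Theta$ of parameters $(\theta,b)$ of positive measure with the following property. For every $T\ge4$ there is a context law under which every algorithm has $\max\{\mathcal R_T,\mathcal V_T\}\ge\sqrt T/160$ on at least half of $\Theta$. Without the constraint, all these instances have reward gap at least $1/16$.*

Part (b) shows that Corollary 5.1 cannot be obtained from a distribution-free bound on the average over parameters. The obstruction comes from the constraint, which makes nearly identical contexts compete for one budget.

## Conclusion

In constrained linear contextual bandits, near-logarithmic regret with zero violation holds outside a null set of parameters, for every context distribution. It is compatible with the Slater-free worst-case rate. The instance-dependent constants are not explicit, and constraints are enforced cumulatively rather than in each round. Two questions remain open: whether the diverging factor can be removed without knowledge of the instance, and whether the result extends to nonlinear classes on infinite context spaces.

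## Appendix A. Regularity Is Generic

For a policy $\pi$, let $L(\pi)$ be the smallest subspace that contains $\phi(c,a)$ almost surely under $\pi$. It is the range of $(\phi\phi^\top)(\pi)$, and it contains $\phi(\pi)$.

**Lemma A.1.** *The family of subspaces $L(\pi)$ is countable.*

*Proof.* We use the classical decomposition of a measure by dimension. Let $\mu$ be the law of $\phi(c,a)$ under uniform play. The law $\mu_\pi$ under any policy satisfies $\mu_\pi\le K\mu$.

Start with $D_{-1}=\emptyset$. For $k=0,\dots,d$, let $\mathcal U_k$ consist of the $k$-dimensional subspaces $U$ for which $U^\circ:=U\setminus D_{k-1}$ has positive $\mu$-measure. Set $D_k=D_{k-1}\cup\bigcup\mathcal U_k$.

By induction, $\mathcal U_k$ is countable, and $\mu(U\setminus D_k)=0$ whenever $\dim U\le k$. Indeed, the sets $U^\circ$ with $U\in\mathcal U_k$ have positive measure, and their pairwise intersections are null by the induction hypothesis. This gives countability, and the second claim follows from the definition of $D_k$. Taking $k=d$ shows that the sets $U^\circ$ cover $\mu$-almost every point.

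If $\mu_\pi(U^\circ)>0$, then $\mu(U^\circ\cap L(\pi))>0$. This forces $\dim(U\cap L(\pi))=\dim U$, so $U\subseteq L(\pi)$. Conversely, the sum of these subspaces carries $\mu_\pi$. Hence $L(\pi)$ is a sum of at most $d$ members of a fixed countable family. ∎

Let $\Omega=\mathbb R^d\times\operatorname{int}\mathcal B$, on which $v$ is finite and continuous. Call a point $x\in\Omega$ *smooth* if $v$ is differentiable at $x$ and $v(x')=v(x)+\nabla v(x)\cdot(x'-x)+O(\|x'-x\|^2)$.

**Lemma A.2.** *Almost every point of $\Omega$ is smooth.*

*Proof.* We use Mignot's theorem (Mignot, 1976; Alberti & Ambrosio, 1999, Theorem 3.2): a maximal monotone map $\Gamma$ on $\mathbb R^n$ is single-valued and differentiable at almost every interior point $x$ of its domain. In particular, at such a point,
$$\sup_{y\in\Gamma(x')}\|y-\Gamma(x)\|=O(\|x'-x\|).$$

Let $z,z'$ be subgradients of $v$ in $\theta$, and let $\lambda,\lambda'$ be supergradients in $b$, at $(\theta,b)$ and $(\theta',b')$ respectively. Bounding $v(\theta',b)+v(\theta,b')$ from below by convexity and from above by concavity gives
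$$\langle z'-z,\theta'-\theta\rangle-(\lambda'-\lambda)\cdot(b'-b)\ge0.$$
Thus $\partial_\theta v\times(-\partial_bv)$ is monotone, with non-empty values on $\Omega$. Apply Mignot's theorem to a maximal extension.

At a point given by that theorem, move first by $k$ in $b$ and then by $h$ in $\theta$. Each increment of $v$ lies between the linear increments given by the sub- or supergradients at its two endpoints. These gradients are within $O(\|h\|+\|k\|)$ of those at the starting point, which gives the expansion. ∎

### Proof of Theorem 4.1

**Step 1 (the null set).** The boundary of $\mathcal B$ is null, so we work in $\Omega$. Let $\mathcal L$ be the countable family consisting of $\mathbb R^d$ and all finite intersections of subspaces $L(\pi)$. For each $L\in\mathcal L$, fix an orthonormal basis $(o_i)$ of $L^\perp$. For rational $q>0$, define the relatively closed set
$$F_{L,q}=\{(\theta,b)\in\Omega:\ v(\theta+u,b)=v(\theta,b)\text{ for all }u\in L^\perp,\ \|u\|\le q\}.$$
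For all $L$ and $q$, discard the following points.

1. Points where $\theta$ minimizes $v(\cdot,b)$ on $\theta+L^\perp$ but which lie in no $F_{L,q'}$. On each translate of $L^\perp\times\{0\}$, they form the boundary of a convex set. There are none if $L^\perp=\{0\}$.
2. Points of $F_{L,q}$ that are isolated in $F_{L,q}$ along a line parallel to some $b_i$-axis. Each such line has countably many isolated points.
3. Points for which $(\theta,b)$, or some $(\theta\pm qo_i,b)$, is not smooth.

The first two sets are Borel and are null by Fubini's theorem. The third is null by Lemma A.2. Fix a point $(\theta,b)$ that remains.

**Step 2 (flat directions).** Let $(z^\star,\lambda^\star)=\nabla v(\theta,b)$. Monotonicity in $b$ gives $\lambda^\star\ge0$. Let $L$ be the smallest member of $\mathcal L$ containing $z^\star$, which exists because $\mathcal L$ is closed under intersection.

Since $z^\star\perp L^\perp$, the point $\theta$ minimizes $v(\cdot,b)$ on $\theta+L^\perp$. By item 1, $(\theta,b)\in F_{L,q}$ for some $q$.

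Let $\theta'=\theta\pm qo_i$. By item 3, $(\theta',b)$ is smooth. We claim that its gradient is also $(z^\star,\lambda^\star)$. First, convexity gives
$$v(\theta'+h,b)\ge v^\star+\langle z^\star,h\rangle=v(\theta',b)+\langle z^\star,h\rangle,$$
so the gradient in $\theta$ is $z^\star$. Second, by item 2, the functions $v(\theta',\cdot)$ and $v(\theta,\cdot)$ agree on a sequence converging to $b$ along each coordinate axis. Their gradients at $b$ are therefore equal.

**Step 3 (R1).** Write $\ell=v^\star+\langle z^\star,h\rangle+\lambda^\star\cdot k$ and $\delta^2=\|h\|^2+\|k\|^2$. By Step 2, there is $M_0$ such that, for small $\delta$,
$$|v(\theta+h+u,b+k)-\ell|\le M_0\delta^2\qquad\text{for }u\in\{0,\pm qo_i\}.$$
By convexity, the upper bound extends to the convex hull of these vectors. This hull is a symmetric neighbourhood of $0$ in $L^\perp$. For $u$ in it, convexity also gives
$$v(\theta+h+u,b+k)\ge2v(\theta+h,b+k)-v(\theta+h-u,b+k)\ge\ell-3M_0\delta^2.$$

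**Step 4 (R2).** Suppose that (R2) fails for every $\kappa=1/n$, with witness $\pi_n$. Along a subsequence, $\pi_n$ converges weakly to a policy $\pi$ with $\phi(\pi)=z^\star$. Then $U=L(\pi)$ belongs to $\mathcal L$ and contains $z^\star$, so $U\supseteq L$.

The matrices $(\phi\phi^\top\mathbf 1\{\phi\in U\})(\pi_n)$ have range in $U$. They converge to $(\phi\phi^\top)(\pi)$, which is positive definite on $U$. They therefore eventually dominate a fixed positive multiple of $P_U$, a contradiction. ∎

## Appendix B. Guarantees for CARRY

Constants $c,C>0$ may change from line to line and never depend on $N$ or $T$.

### B.1 Proof of Lemma 5.1

The constants in this proof remain valid when $\eta_0$ is decreased.

**Step 1 (bounded prices).** Since $b\in\operatorname{int}\mathcal B$, some policy $\pi^\circ$ has $\psi(\pi^\circ)\le-\nu\mathbf 1$ with $\nu>0$. For any $\lambda'\ge0$, the softmax policy $\pi_{\lambda'}\in\mathcal S$ maximizes $s_{\lambda'}$ to within $(\log K)/T$ in every context. Hence, for small $\eta_0$,
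$$F(\lambda')\ge\lambda'\cdot g+s_{\lambda'}[\pi_{\lambda'}]\ge s_{\lambda'}(\pi^\circ)-C\eta_0(1+\|\lambda'\|_1)\ge\tfrac\nu2\|\lambda'\|_1-C.$$
As $F(0)\le C$, the minimizer satisfies $\|\lambda\|_1\le C<\eta_0^{-2}\le T$. Since $\nabla F(\lambda)=g-p$, optimality gives $p\le g$ and $\lambda\cdot(g-p)=0$.

**Step 2 (every error is a perturbation of $\theta$ and $b$).** Put
$$z=\phi(\pi),\qquad\theta'=\hat\theta-(\hat W-W)^\top\lambda,\qquad k=\psi(\pi)-p+g.$$
Then $s_\lambda=r_{\theta'}-\lambda\cdot\psi$. Moreover, $\psi(\pi)\le k$ and $\lambda\cdot\psi(\pi)=\lambda\cdot k$. So $\pi$ is feasible at threshold $b+k$, and it nearly maximizes the Lagrangian under the true law $\mathcal P$. For all $h'$ and $k'$, this gives
$$v(\theta'+h',b+k)\ge r_{\theta'}(\pi)+\langle h',z\rangle,\tag{1}$$
$$v(\theta',b+k+k')\le r_{\theta'}(\pi)+\lambda\cdot k'+(\log K)/T.\tag{2}$$

Write $\theta'=\theta+h+u$ with $h\in L$ and $u\in L^\perp$. Then $\|h\|\le C\alpha$ and $\|u\|\le C\eta_0$. With $z_\perp=P_{L^\perp}z$,
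$$\|\psi(\pi)-p\|\le\|(W-\hat W)z\|+C\alpha\le C\alpha+\eta_0\|z_\perp\|.\tag{3}$$
Let $\delta=\varepsilon+\|h\|+\|k\|$. Then $\delta\le C\varepsilon+\eta_0\|z_\perp\|\le C\eta_0$. Choose $\eta_0$ so that both $\delta$ and $\|u\|$ are at most $\rho/2$.

**Step 3 (applying R1).** Taking $h'=0$ and $k'=0$ in (1) and (2) yields
$$|r_{\theta'}(\pi)-v^\star-\langle z^\star,h\rangle-\lambda^\star\cdot k|\le C\delta^2.\tag{4}$$
Next, take $h'$ of norm $\rho/2$ along $z_\perp$ in (1). This vector lies in $L^\perp$, so (R1) and (4) give $\|z_\perp\|\le C\delta^2$. Therefore $\delta\le C\varepsilon+C\eta_0^2\delta$, and $\delta\le C\varepsilon$ for small $\eta_0$. Together with (3), this proves (ii).

Now take $h'$ of norm $\delta$ along $z-z^\star$ in (1), and $k'$ of norm $\delta$ along $\lambda^\star-\lambda$ in (2). We obtain $\delta\|z-z^\star\|\le C\delta^2$ and $\delta\|\lambda-\lambda^\star\|\le C\delta^2$. This proves (i).

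Finally, $r(\pi)=r_{\theta'}(\pi)-\langle h,z\rangle-\langle u,z_\perp\rangle$. By (4),
$$v^\star-r(\pi)\le-\lambda^\star\cdot k+\langle h,z-z^\star\rangle+\langle u,z_\perp\rangle+C\delta^2\le-\lambda^\star\cdot k+C\varepsilon^2,$$
which is (iii). ∎

### B.2 Concentration

Consider the run with the safeguard disabled. It agrees with the real run until the safeguard first triggers. Let $\pi_0$ be the uniform policy. For epoch $j$, with sums over its rounds, define
$$A_j=\sum_t\phi_t\phi_t^\top,\qquad M_j=\sum_t(\psi_t-\psi(\pi_j)).$$
Let $\Delta_j$ be $\sup_{\pi\in\mathcal S}\|\chi[\pi]-\chi(\pi)\|$, computed from the contexts of epoch $j$. Let $\xi_{t,0},\dots,\xi_{t,m}$ be the reward and cost noises. Set
$$Y_j=1+\sum_{i=0}^m\Big\|\sum_t\xi_{t,i}\phi_t\Big\|_{(I+A_j)^{-1}}+\frac{\|M_j\|}{\sqrt{n_j}}+\sqrt{n_j}\,\Delta_j.$$
With $C$ depending only on $(d,m,K)$,
$$\mathbb P(Y_j>y)\le Ce^{-y^2/C}.\tag{5}$$

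To verify (5), note that the policy is fixed within an epoch. Given the past and the epoch's contexts and actions, each coordinate of $(I+A_j)^{-1/2}\sum_t\xi_{t,i}\phi_t$ is 1-sub-Gaussian. Hoeffding's inequality handles $M_j$.

For $\Delta_j$, a softmax probability is the probability that an action has the largest score after independent Gumbel noise is added. As subsets of (context, noise) space, these events are intersections of $K-1$ halfspaces in fixed finite-dimensional features. They form a VC class. Jensen's inequality and the VC maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1) give $\mathbb E\Delta_j\le C/\sqrt{n_j}$. The bounded differences inequality gives the tail.

The ridge formula also shows that, at epoch $j$,
$$\|\hat\theta-\theta\|_{G_j}\le S+Y_0+Y_{j-1},\tag{6}$$
and the same holds for each row of $\hat W-W$.

### B.3 Proof of Theorem 5.1(a)

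We may assume that the features under uniform play span $\mathbb R^d$. Otherwise, project $\theta$, the rows of $W$ and the safeguard vectors $y$ onto their span, which contains $L$ by (R2). This changes no quantity in the run.

Let $\eta=\beta/\sqrt N=(\log T/N)^{1/4}$. Taking $N/\log T$ large makes $\eta$ as small as needed, and makes $\beta^2/\log T=\eta^{-2}$ as large as needed.

Let $\mathcal G$ be the event on which:

- $Y_j\le\beta$ for all $j$;
- $A_0\succeq cNI$;
- $A_j\succeq\frac\kappa2n_jP_L$ for each $j\ge1$ with $\|\phi(\pi_j)-z^\star\|\le\kappa$.

Apply (5), and apply Hoeffding's inequality to $A_0$ and to the truncated Gram matrices from (R2). This gives $\mathbb P(\mathcal G^c)\le CJ(e^{-\beta^2/C}+e^{-N/C})\le T^{-2}$.

**Step 1 (the lemma applies in every epoch).** Let $\alpha_j,\varepsilon_j$ be as in Lemma 5.1, and put $x_j=\sqrt{n_j}\,\varepsilon_j$. On $\mathcal G$ we have $G_j\succeq cNI$. By (6), $\|\hat\theta-\theta\|+\|\hat W-W\|\le C\eta\le\eta_0$ in every epoch.

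We prove by induction that, for a constant $C_1$,
$$G_j\succeq cn_jP_L,\qquad x_j\le6C_1\beta.\tag{7}$$
The first inequality and (6) give $\alpha_j\le C(Y_0+Y_{j-1})/\sqrt{n_j}$. The second gives $\varepsilon_j\le6C_1\eta\le\eta_0$, so Lemma 5.1 applies. Note also that $2N/(T-N)\le3/\sqrt T$.

For $j=1$, (7) follows from $n_1\le6N$ and $e_0=0$. In fact $x_1\le C_1Y_0$.

Assume (7) at $j$. For small $\eta$, part (i) of the lemma gives $\|\phi(\pi_j)-z^\star\|\le\kappa$. Hence $G_{j+1}\succeq cn_{j+1}P_L$. By part (ii),
$$\|e_j\|/n_j\le Y_j/\sqrt{n_j}+C(\alpha_j+\varepsilon_j^2).\tag{8}$$
Consequently, with $C_1$ independent of $\eta$,
$$x_{j+1}\le C_1(Y_0+Y_{j-1}+Y_j)+C_1\varepsilon_jx_j.$$
For small $\eta$ we have $C_1\varepsilon_j\le1/2$, which closes the induction. The same recursion, (5) and Minkowski's inequality give
$$\mathbb E[x_j^2\mathbf 1_{\mathcal G}]\le C\quad\text{for all }j.\tag{9}$$

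**Step 2 (the safeguard does not trigger on $\mathcal G$).** Let $u\in L^\perp$ with $\|u\|\le\rho$. By (R1), the concave function $v(\theta+u,\cdot)$ has value $v^\star$ and gradient $\lambda^\star$ at $b$. Every policy $\pi'$ is feasible at threshold $b+\psi(\pi')$, so
$$r_{\theta+u}(\pi')-\lambda^\star\cdot\psi(\pi')\le v^\star.\tag{10}$$

Write $\gamma_j=\beta/\sqrt{n_j}$. By Step 1, $\varepsilon_j\le C\gamma_j$ and $\Lambda_j\le C$. Each safeguard vector has $\|y\|_{G_j}\le C\beta$, so $\|P_Ly\|\le C\gamma_j$ and $\|y\|\le C\eta$. Hence
$$s_{\lambda_j}+\langle y,\phi\rangle=r_{\theta+h+u}-\lambda_j\cdot\psi$$
for some $\|h\|\le C\gamma_j$ and some $u\in L^\perp$ with $\|u\|\le\rho$. The average of a pointwise maximum of such scores is a supremum over $\mathcal S$. Thus (10) and part (i) of the lemma give $\bar v_j\le v^\star+C\gamma_j$.

Since $z^\star\in L$, (7) gives
$$\|\phi[\pi_j]\|_{G_j^{-1}}\le\|z^\star\|_{G_j^{-1}}+C\varepsilon_j/\sqrt N\le C/\sqrt{n_j}.$$
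With (6) and parts (ii) and (iii), this yields $\hat r[\pi_j]\ge r(\pi_j)-C\gamma_j\ge v^\star-C\gamma_j$. Also $p_j\le g_j\le C\gamma_j\mathbf 1$. Altogether $\Xi_j\le C\gamma_j=C\eta\sqrt{N/n_j}$, which is below the threshold for small $\eta$.

**Step 3 (violation).** On $\mathcal G$, the inequalities $p_j\le g_j$ give
$$\sum_{t\le T}\psi_t\le N\mathbf 1+\sum_{j\ge1}(e_j+n_jg_j)=e_J-N\mathbf 1.$$
Since $n_J=N$, (8) gives $\|e_J\|\le C\eta N\le N/2$. So every total cost is at most $-N/2$ on $\mathcal G$. The complement contributes at most $1/T$ to its expectation, and therefore $\mathcal V_T\le0$.

**Step 4 (regret).** By the definitions of $e_j$ and $g_j$,
$$\sum_{j\ge1}n_j(\psi(\pi_j)-p_j+g_j)=e_J-2N\mathbf 1-\sum_{j\ge1}M_j.$$
Part (iii) of the lemma then shows that, on $\mathcal G$,
$$\sum_{j\ge1}n_j(v^\star-r(\pi_j))\le CN+\lambda^\star\cdot\sum_{j\ge1}M_j+C\sum_{j\ge1}x_j^2.$$
The middle term has mean zero and is bounded by $CT$, so its expectation restricted to $\mathcal G$ is $O(1/T)$. By (9), the last term contributes $O(\log T)$. Epoch 0 costs at most $2N$. The event $\mathcal G^c$, outside which the two runs agree, contributes $O(1/T)$. Hence $\mathcal R_T\le CN$. ∎

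### B.4 Proof of Theorem 5.1(b)

Here constants depend only on $(d,m,K,S)$. Fix a large $C_0$. By (5), if $N/\log T$ is large enough, then all $Y_j\le\beta/C_0$ with probability at least $1-T^{-2}$. Work on this event, where the right side of (6) is at most $\beta$.

The true Lagrangian is $r-\lambda_j\cdot\psi=s_{\lambda_j}+\langle y_0,\phi\rangle$ for some $y_0$ with $\|y_0\|_{G_j}\le\Lambda_j\beta$. Such a vector lies in the convex hull of the safeguard vectors. Weak duality, the bound on $\Delta_{j-1}$ and convexity give
$$v^\star\le\mathbb E_c\max_a(r-\lambda_j\cdot\psi)(c,a)\le\bar v_j+\Lambda_j\beta/\sqrt{n_j}.$$
Moreover, $|r(\pi_j)-\hat r[\pi_j]|$ and $\|\psi(\pi_j)-p_j\|_\infty$ are both at most $\beta\|\phi[\pi_j]\|_{G_j^{-1}}+\beta/\sqrt{n_j}$. The per-round regret and costs of $\pi_j$ are therefore at most $\Xi_j$.

Epoch 0 contributes at most $2N$. The later epochs that are played contribute at most $\sum_j\sqrt{Nn_j}\le C\sqrt{NT}$. The fallback contributes $O(\sqrt T\log T)$, as shown next. ∎

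### B.5 The fallback

The fallback combines standard linear optimism with an exponential potential in the spirit of Sinha & Vaze (2024). We include it for completeness.

Start afresh with the confidence ellipsoids of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). With probability at least $1-1/T$, they contain $\theta$ and all rows of $W$ at all times. They then give functions $\bar r_t\ge r$ and $\underline\psi_t\le\psi$, clipped to $[-1,1]$, whose errors at the played pairs sum to $O(\sqrt T\log T)$.

Let $\gamma=1/(2\sqrt T)$ and start from $\lambda=\gamma\mathbf 1$. In each round, play an action maximizing $\bar r_t-\lambda_t\cdot\underline\psi_t$, and update
$$\lambda_{t+1,i}=\lambda_{t,i}\big(1+\gamma\,\underline\psi_{t,i}(c_t,a_t)\big).$$

Let $\Phi_t=\|\lambda_t\|_1/\gamma$, so that $\Phi_{t+1}-\Phi_t=\lambda_t\cdot\underline\psi_t(c_t,a_t)$. Validity of the ellipsoids at round $t$ is determined by the past. While they are valid, comparison with an optimal policy gives
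$$\mathbb E[\bar r_t(c_t,a_t)-(\Phi_{t+1}-\Phi_t)\mid\text{past}]\ge v^\star.$$
Summing over the rounds before the first failure,
$$\mathbb E\sum_t(v^\star-\bar r_t(c_t,a_t))+\mathbb E\Phi_{\rm end}\le m.$$
The first term is therefore at most $m$, and $\mathbb E\Phi_{\rm end}\le m+2T$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, each $i$ satisfies $\log\Phi_{\rm end}\ge\gamma\sum_t\underline\psi_{t,i}(c_t,a_t)-1/4$. By Jensen's inequality, the expectation of this sum is $O(\sqrt T\log T)$. Adding the estimation errors and the failure event bounds both regret and violation by $O(\sqrt T\log T)$. ∎

## Appendix C. Proof of Proposition 7.1

Rewards take values $\pm1$, and $\delta=1/(8\sqrt T)$. Consider two instances that differ only in their mean rewards, by at most $2\delta$, with all means in $[-\frac12,\frac12]$. The KL divergence between their histories is at most $16T\delta^2/3=1/12$. By Pinsker's inequality, the total variation distance is less than $1/4$.

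**(a)** Let every rational $c\in(-\frac14,\frac14)$ have mass $p_c>0$. Set $r(c,0)=c$ and $r(c,1)=\theta$, and let all costs equal $-1$.

The instances $\theta=c\pm\delta$ have opposite optimal actions at context $c$, with gap $\delta$. In each round, their probabilities of seeing $c$ and erring sum to at least $3p_c/4$. One of them therefore has regret at least $p_c\sqrt T/32$, which exceeds $\sqrt T/\omega(T)$ for large $T$.

Since $\mathcal R_T$ is continuous in $\theta$, the set $\bigcup_{T\ge n}\{\theta:\mathcal R_T>\sqrt T/\omega(T)\}$ is open and dense for every $n$. Baire's theorem completes the proof.

**(b)** Let $r_0=0$, $\phi(c,0)=0$, $\phi(c,1)=(1,c)$ and $\psi_t=a_t-b$. Take $c$ uniform on $\{\pm\delta\}$, and
$$\Theta=\{\theta_1\in[\tfrac18,\tfrac14],\ |\theta_2|\in[\tfrac12,1],\ b\in[\tfrac14,\tfrac12]\}.$$
Without the constraint, action 1 is better by at least $\frac18-\delta\ge\frac1{16}$. With it, $v^\star=b(\theta_1+|\theta_2|\delta)$, and so
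$$\mathcal R_T+\theta_1\mathcal V_T=\sum_t\big(b|\theta_2|\delta-\theta_2\,\mathbb E[a_tc_t]\big).$$

Given the past, the mean of $a_tc_t$ lies in $[-\delta/2,\delta/2]$. Flipping the sign of $\theta_2$ therefore changes $\mathbb E[a_tc_t]$ by at most $\delta/4$. Summed over the two signs, the display is at least
$$|\theta_2|\,\delta T\,(2b-\tfrac14)\ge\sqrt T/64.$$
For one of the signs it is at least $\sqrt T/128$. Since $\theta_1\le1/4$, that instance has $\max\{\mathcal R_T,\mathcal V_T\}\ge\sqrt T/160$. ∎
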